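# Consistent Answers on Annotated Data: With Self-Joins, the Semiring Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolaitis, Pardal, Virtema, and Wijsen characterized the self-join-free conjunctive queries whose consistent answers on annotated databases are rewritable. Their criterion is the same for every naturally ordered positive semiring. We ask whether this independence of the semiring survives self-joins, and show that it does not. All queries considered are closed and constant-free, and the constraints are primary keys.

For every conjunctive query, rewritability passes from the bag semiring to the tropical semiring, then to the fuzzy semiring, and then to the Boolean semiring. The first two steps cannot be reversed. Unless P = NP, Boolean tractability implies tractability for all conjunctive queries exactly over the min-max semirings.

Our main result is a trichotomy over the bag semiring. It covers the queries with one-attribute keys, distinct key variables, and no variable repeated within an atom, provided that each connected component has a variable occurring only as a key. Such a query is rewritable exactly when it is a forest in which every relation symbol determines the subtree below it. It is tractable if it is a forest in which every relation symbol determines either the subtree below it or the context around it. Otherwise it is NP-hard.

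## 1 Introduction and summary of results

A database that violates its primary keys can be repaired by keeping one fact for each key value. The consistent answers of a query are those that hold in every repair [4]. Kolaitis, Pardal, Virtema, and Wijsen [7] carried this notion over to databases annotated in a semiring $\mathbb K$ [5]. They defined $\mathrm{mCA}_{\mathbb K}(q,D)$ as the least value of $q$ on a repair of $D$, and introduced a logic $\mathcal L_{\mathbb K}$ for rewriting it. They proved that a self-join-free conjunctive query is rewritable exactly when its attack graph is acyclic, as Koutris and Wijsen [11] had shown for ordinary databases. Amezian El Khalfioui and Wijsen [3] obtained a related result for self-join-free aggregation queries.

The criterion of [7] does not mention $\mathbb K$. Without self-joins, then, a query that is rewritable over one semiring is rewritable over all of them. Is this a general property of consistent answers? If not, between which semirings do rewritings transfer, and what replaces the Boolean criterion?

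Self-joins are named in [7] as a direction for further work, and much is known about them over the Boolean semiring. Koutris, Ouyang, and Wijsen classified path queries [9] and rooted tree queries [10]. Padmanabha, Segoufin, and Sirangelo classified two-atom queries [14]. For a larger class of *graph queries*, [10] settles first-order rewritability, and settles the complexity in the Berge-acyclic case. We know of no such classification over any other semiring.

The Boolean classifications turn out to be a poor guide. Each query below is first-order rewritable on ordinary databases (for the paths, see [1, 9]). All variables are existentially quantified, and the key precedes the semicolon.

| Query | Tropical semiring | Bag semiring |
|---|---|---|
| $R(x;z)\wedge R(y;z)$ | rewritable | NP-hard |
| $R(x;y)\wedge R(u;v)\wedge A(v)$ | not rewritable | polynomial time, not rewritable |
| $R(x;y)\wedge R(y;z)$ | polynomial time | NP-hard |
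| $R(x;y)\wedge R(y;z)\wedge R(z;w)$ | NP-hard | NP-hard |

Let $\mathrm{Rew}(\mathbb K)$ be the class of closed, constant-free conjunctive queries that are rewritable over $\mathbb K$. For the bag, tropical, Viterbi, fuzzy, and Boolean semirings, we prove

$$\mathrm{Rew}(\mathbb N)\subsetneq \mathrm{Rew}(\mathbb T)=\mathrm{Rew}(\mathbb V)\subsetneq \mathrm{Rew}(\mathbb F)\subseteq \mathrm{Rew}(\mathbb B). \tag{1}$$

The inclusions are proved in Section 3. We also show there that, over a semiring whose operations are max and min, consistent answers reduce to their Boolean counterpart. Over every other semiring, one fixed first-order rewritable query is NP-hard.

Section 4 contains the main result, a trichotomy over $\mathbb N$ for the graph queries in which every component has a source. This class contains all constant-free path, rooted tree, and Berge-acyclic graph queries, and many queries with cycles. The tractability criterion is symmetric: the query must be a forest, and each relation symbol must determine its subtree or its context. The queries that are tractable but not rewritable are solved by parametric optimization. We also characterize rewritability over $\mathbb N$ for all graph queries, with or without sources. Our non-rewritability results need no complexity assumption.

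Section 5 proves that the first two steps of (1) are strict. It also gives a dichotomy for rooted trees over the tropical semiring, whose boundary differs from both the Boolean and the bag boundary.

## 2 Preliminaries

**Semirings.** As in [7], all semirings are commutative, positive, and naturally ordered. Thus sums and products of non-zero elements are non-zero, and $a\le b\iff\exists c\,(a+c=b)$ is a total order. Both operations are monotone, and if $1+1=1$, then addition is max.

We use the Boolean semiring $\mathbb B$, the bag semiring $\mathbb N$, the Viterbi semiring $\mathbb V=([0,1],\max,\times)$, and the fuzzy semiring $\mathbb F=([0,1],\max,\min)$. The tropical semiring $\mathbb T=([0,\infty],\min,+)$ is isomorphic to $\mathbb V$ via $x\mapsto 2^{-x}$. A semiring is *min-max* if its addition is max and its multiplication is min.

**Consistent answers.** A $\mathbb K$-database $D$ is a finite set of facts, its *support*, with a non-zero annotation on each fact. Every relation symbol has one key. A *block* is a maximal set of facts with the same symbol and key value. A *repair* keeps one fact of each block, with its annotation.

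Conjunctive queries (CQs) are closed and constant-free, and $|q|$ is the number of atoms of $q$. An *embedding* maps the variables of $q$ so that every atom becomes a fact. The value $q(D)$ is the sum, over all embeddings, of the product of the annotations of the images of the atoms. We put

$$\mathrm{mCA}_{\mathbb K}(q,D)=\min\{q(r): r\text{ is a repair of }D\}.$$

For fixed $q$, the problem of computing this value is $\mathrm{mCA}_{\mathbb K}(q)$, and $\mathrm{Cons}(q)$ is its Boolean case. Numerical inputs are rational and, unless stated otherwise, written in binary.

**Rewritings.** The formulas of $\mathcal L_{\mathbb K}$ are built from atoms and equalities by $\wedge$ (product), $\vee$ (sum), $\exists$ (sum over the active domain), $\nabla$ (minimum over the active domain), and $\overline{\mathrm{Supp}}$. The last operator maps $0$ to $1$ and all other values to $0$. A query $q$ is *$\mathcal L_{\mathbb K}$-rewritable* if some sentence has value $\mathrm{mCA}_{\mathbb K}(q,D)$ on every non-empty $D$. We use two facts from [7].

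- **(L1)** Whether a formula is non-zero is a first-order property of the support. Conversely, for every first-order property $\chi$ of the support, some formula $[\chi]$ has value $1$ if $\chi$ holds and $0$ otherwise.
- **(L2)** The guarded minimum $\nabla_G\,x.\varphi$, taken over those $x$ with $G\neq0$, is definable. Its value is $0$ if there is no such $x$. Nesting gives guarded minima over tuples.

**Graph queries.** A *graph query* is a CQ in which every key consists of the first attribute, no variable occurs twice in an atom, and no two atoms have the same key variable. This is the constant-free version of the class studied in [10].

For an atom $R(x;y_1,\dots,y_k)$, we call $x$ an *$R$-node* and a *parent* of its *children* $y_i$. A *source* is a variable without a parent. Two variables are *adjacent* if they occur in a common atom. Paths, distances, and components refer to adjacency.

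A component is a *rooted tree* if its parent relation forms a tree directed away from a source. A *forest* is a graph query all of whose components are rooted trees.

**Terms and contexts.** We write rooted trees as terms. The *subtree* of an $R$-node is $R(t_1,\dots,t_k)$, where the $t_i$ are the subtrees of its children. A variable that is not a key has subtree $\bot$.

The *context* of a node is the term of its component, with the subtree at that node replaced by a hole $\square$. We write $c[t]$ for the result of filling the hole of $c$ with $t$. In a forest, a symbol $R$ *determines its subtree* if all $R$-nodes have the same subtree. It *determines its context* if they all have the same context.

For a consistent database $r$ and an element $a$, put $\bot(r,a)=1$. For $t=R(t_1,\dots,t_k)$, put $t(r,a)=w\prod_j t_j(r,b_j)$ if $r$ contains $R(a;\vec b)$ with annotation $w$, and $t(r,a)=0$ if there is no such fact. A forest with components $t_1,\dots,t_m$ satisfies

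$$q(r)=\prod_{i=1}^m\sum_a t_i(r,a). \tag{2}$$

A *copy* of a query, term, or context is its set of atoms on fresh elements, annotated with $1$ unless stated otherwise. The fact at the root is the *top fact*. For two terms or two contexts, $t\preceq t'$ means that $t'$ results from $t$ by replacing some occurrences of $\bot$ by terms. If the facts reachable from $a$ in $r$ form a copy of $t'$, then $t(r,a)\neq0$ exactly when $t\preceq t'$.

## 3 Changing the semiring

This section concerns arbitrary CQs. The first proof adapts two standard tools to the logic: dequantization [13] and the extraction of leading terms (see [6]).

**Theorem 3.1.** $\mathrm{Rew}(\mathbb N)\subseteq\mathrm{Rew}(\mathbb T)=\mathrm{Rew}(\mathbb V)\subseteq\mathrm{Rew}(\mathbb F)\subseteq\mathrm{Rew}(\mathbb B)$.

*Proof.* The equality follows from the isomorphism, and the last inclusion from (L1).

*From $\mathbb N$ to $\mathbb V$.* Let $\varphi$ rewrite $q$ over $\mathbb N$. We construct a rewriting over $\mathbb A=([0,\infty),\max,\times)$, which contains $\mathbb V$.

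Let $D$ be an $\mathbb A$-database with all annotations at least $1$. Replace each annotation $w$ by $\lceil w^M\rceil$ to get an $\mathbb N$-database $D_M$. By induction on formulas, $\psi(D_M)^{1/M}\to\psi(D)$ as $M\to\infty$, because taking $M$-th roots turns a finite sum into a maximum in the limit. The same holds for the consistent answers. Hence $\varphi$ is correct on $D$.

To handle smaller annotations, fix a support and an assignment. Let $\deg\psi$ be the binary logarithm of the value of $\psi$ over $\mathbb A$ when every fact is annotated with $2$. It is $-\infty$ or a non-negative integer bounded by the length of $\psi$. Degrees are added by $\wedge$, maximized by $\vee$ and $\exists$, and minimized by $\nabla$. Comparisons of degrees are therefore first-order properties of the support.

Put $\psi^*=\psi$ for atoms, equalities, and formulas beginning with $\overline{\mathrm{Supp}}$, and put

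$$\begin{aligned}
(\psi\wedge\chi)^*&=\psi^*\wedge\chi^*,\\
(\psi\vee\chi)^*&=(\psi^*\wedge[\deg\psi\ge\deg\chi])\vee(\chi^*\wedge[\deg\chi\ge\deg\psi]),\\
(\exists x\,\psi)^*&=\exists x\,(\psi^*\wedge[\deg\psi=\deg\exists x\,\psi]),\\
(\nabla x\,\psi)^*&=\nabla_{[\deg\psi=\deg\nabla x\,\psi]}\,x.\,\psi^*.
\end{aligned}$$

Let $D$ be any $\mathbb A$-database, and let $\tau D$ result from multiplying all its annotations by $\tau$. By induction, $\psi^*$ vanishes exactly when $\psi$ does, and otherwise $\psi(\tau D)=\tau^{\deg\psi}\psi^*(D)$ for all large $\tau$. For large $\tau$ we also have $\varphi(\tau D)=\tau^{|q|}\,\mathrm{mCA}_{\mathbb A}(q,D)$. Hence $\varphi^*(D)=\mathrm{mCA}_{\mathbb A}(q,D)$.

*From $\mathbb V$ to $\mathbb F$.* For $v\in(0,1]$, let $H_M(v)=1-\log_M(1-\ln v)$. This function is increasing and fixes $1$. Moreover, $H_M(vv')$ differs from $\min(H_M(v),H_M(v'))$ by at most $\log_M2$.

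Given an $\mathbb F$-database $D$, replace each annotation $w$ by $H_M^{-1}(w)$ to get a $\mathbb V$-database $D_M$. The same formulas vanish on $D$ and on $D_M$. For all other formulas, induction gives $H_M(\psi(D_M))\to\psi(D)$. The same holds for the consistent answers. So every rewriting over $\mathbb V$ is a rewriting over $\mathbb F$. ∎

Next we determine the semirings to which Boolean tractability transfers. Let

$$q^\circ=R(x;z)\wedge S(y;z)\wedge R(u;u)\wedge S(u;u).$$

On ordinary databases, $q^\circ$ is equivalent to its last two atoms. It holds in every repair exactly when, for some $a$, both $R(a;a)$ and $S(a;a)$ are present and alone in their blocks. So $\mathrm{Cons}(q^\circ)$ is first-order rewritable.

**Theorem 3.2.** If $\mathbb K$ is min-max, then for every CQ $q$, the problem $\mathrm{mCA}_{\mathbb K}(q)$ is solvable in polynomial time using comparisons of annotations and calls to $\mathrm{Cons}(q)$. If $\mathbb K$ is not min-max, then $\mathrm{mCA}_{\mathbb K}(q^\circ)$ is NP-hard, even with annotations from a fixed set of at most two values.

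*Proof.* Let $\mathbb K$ be min-max. The consistent answer is $0$ or an annotation of $D$. For an annotation $w$, let $D_w$ consist of the blocks all of whose annotations are at least $w$. If every repair of $D_w$ satisfies $q$, then $\mathrm{mCA}_{\mathbb K}(q,D)\ge w$. Otherwise, extend a falsifying repair of $D_w$ by a fact annotated below $w$ from each remaining block. The resulting repair has value below $w$. So it suffices to test each $w$.

Now let $\mathbb K$ not be min-max. Suppose that $1$ is the largest element and every element satisfies $a^2=a$. Then addition is max, and $a\le b$ gives $a=a^2\le ab\le a$, so $\mathbb K$ is min-max after all. Hence either $1+h>1$ for some $h$, or $1$ is the largest element and $h^2<h$ for some $h$.

We reduce from $\mathrm{Cons}(p)$ for $p=R(x;z)\wedge S(y;z)$, which is coNP-complete [11]. Rename the elements of the input so that key values and non-key values are disjoint. Add $R(o;o)$ and $S(o;o)$ for a fresh element $o$.

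In the first case, annotate the original $R$-facts with $h$ and all other facts with $1$. A repair has value $1$ if its original part falsifies $p$, and at least $1+h$ otherwise.

In the second case, annotate $R(o;o)$ with $h$ and all other facts with $1$. A repair has value $h^2$ if its original part falsifies $p$, and $h$ otherwise. ∎

## 4 Consistent answers of graph queries over the bag semiring

**Theorem 4.1.** Let $q$ be a graph query in which every component has a source.

1. If $q$ is a forest and every symbol determines its subtree, then $q$ is $\mathcal L_{\mathbb K}$-rewritable for every $\mathbb K$.
2. If $q$ is a forest, every symbol determines its subtree or its context, and some symbol does not determine its subtree, then $\mathrm{mCA}_{\mathbb N}(q)$ is computable in polynomial time, but $q$ is not $\mathcal L_{\mathbb N}$-rewritable.
3. Otherwise, $\mathrm{mCA}_{\mathbb N}(q)$ is NP-hard, even with annotations in unary, and $q$ is not $\mathcal L_{\mathbb N}$-rewritable.

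For example, let $A$ and $B$ be unary symbols. The tree $C(R(A),R(A))$ is in case 1. The forest with components $C(R(A))$ and $C(R(B))$ is in case 2. The tree $C(R(A),R(B))$ is in case 3. Distinct nodes of one tree have distinct contexts, so connected queries are never in case 2.

### 4.1 The two-step path query

We first show why $q=R(x;y)\wedge R(y;z)$ is hard over $\mathbb N$. Let $G=(V,E)$ be a graph. For each vertex $v$, take $R(v;v_1)$ and $R(v_1;v_2)$ with annotation $1$, and $R(v;v_0)$ with annotation $2$. For each edge $e=\{u,v\}$, take $R(e;u)$ and $R(e;v)$ with annotation $1$.

Let $S$ be the set of vertices $v$ for which a repair keeps $R(v;v_1)$. Each vertex in $S$ contributes $1$. Each edge contributes $1$ if it points into $S$, and $2$ otherwise. So the consistent answer is $|E|$ plus the size of a minimum vertex cover.

The block of $v$ serves two atoms that prefer different facts. Section 4.4 finds such a disagreement whenever a symbol determines neither its subtree nor its context.

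### 4.2 The rewritable and the tractable cases

**Proposition 4.2.** A forest in which every symbol determines its subtree is $\mathcal L_{\mathbb K}$-rewritable for every $\mathbb K$.

*Proof.* Let $\varphi_\bot(x)$ be $x=x$. For $t=R(t_1,\dots,t_k)$, let

$$\varphi_t(x)=\nabla_{R(x,\vec y)}\,\vec y.\Big(R(x,\vec y)\wedge\bigwedge_j\varphi_{t_j}(y_j)\Big),$$

which for $k=0$ means $R(x)$. By monotonicity, $\varphi_t(D,a)\le t(r,a)$ for every repair $r$.

Each symbol $R$ has a single subtree $t$. So there is a repair $r^*$ that keeps, in every $R$-block, a fact attaining the minimum in $\varphi_t$. By induction, $t(r^*,a)=\varphi_t(D,a)$ for all subtrees $t$ and all $a$. By (2), the conjunction of the sentences $\exists x\,\varphi_t(x)$ over the components $t$ is a rewriting. ∎

In case 2, a single repair need not minimize all components. We minimize their linear combinations instead, following the parametric approach to multiplicative programming [8]. Call a symbol *split* if it does not determine its subtree, and call a node split if its symbol is split.

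**Lemma 4.3.** In case 2, the parent of a split node is split, and every node has at most one split child.

*Proof.* Let $x$ be split. Some node $x'$ has the same symbol and context as $x$, but a different subtree. If $x$ is not a root, then the parents of $x$ and $x'$ have the same symbol and different subtrees, so they are split.

Let $y$ be a sibling of $x$ that is a key. The corresponding sibling of $x'$ has the same symbol as $y$ and a different context. That symbol must therefore determine its subtree. ∎

**Proposition 4.4.** In case 2, $\mathrm{mCA}_{\mathbb N}(q)$ is computable in polynomial time.

*Proof.* Let $q_1,\dots,q_m$ be the components, and let $\lambda\in\mathbb R_{\ge0}^m$. For a node $x$ of $q_i$, let $t_x$ be its subtree and put $\lambda_x=\lambda_i$. Define

$$P_R(r,a)=\begin{cases}\sum_{x\text{ an }R\text{-node}}\lambda_x\,t_x(r,a)&\text{if }R\text{ is split},\\ t(r,a)&\text{if all }R\text{-nodes have subtree }t.\end{cases}$$

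List the non-split symbols by increasing height of their subtrees. After them, list the split symbols by decreasing depth of the hole in their contexts.

Suppose that $r$ keeps $R(a;\vec b)$. We claim that $P_R(r,a)$ is a monotone function, determined by this fact and by $\lambda$, of values $P_S(r,b_j)$ with $S$ earlier than $R$. If $R$ is not split, this follows from Lemma 4.3.

If $R$ is split, group the $R$-nodes by the symbol of their split child. Consider the group of a symbol $S$. All $S$-nodes have the same context. So their parents are exactly the nodes of this group, they occupy the same position $j$, and their siblings have the same subtrees. The group therefore contributes $P_S(r,b_j)$, multiplied by the annotation of the fact and by values of non-split symbols. A node $x$ without a split child contributes $\lambda_x$, multiplied by factors of the same kind. This proves the claim.

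Process the symbols in the listed order, and keep in each block a fact minimizing this function. By induction, the resulting repair $r_\lambda$ minimizes all values $P_R(\cdot,a)$ simultaneously. A split symbol that labels a root has context $\square$, so it labels only roots. Hence $\sum_i\lambda_iq_i$ is a non-negative combination of the values $P_R(\cdot,a)$, and $r_\lambda$ minimizes it.

We next compute a polynomial-size list of repairs that contains $r_\lambda$ for every $\lambda$, with ties broken by a fixed order on facts. Once the choices for the earlier symbols are fixed, the value of each $R$-fact is a constant or a linear form in $\lambda$. The choices for $R$ then depend only on the signs of $O(|D|^2)$ linear forms. As $m$ is fixed, only polynomially many sign patterns occur. They can be listed by adding one form at a time and testing feasibility by linear programming. So each of the constantly many symbols multiplies the number of partial repairs by a polynomial.

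Finally, the list contains a repair minimizing $q=\prod_iq_i$. Let $r$ be optimal. If $q_i(r)=0$ for some $i$, take the $i$-th unit vector as $\lambda$. Otherwise take $\lambda_i=1/q_i(r)$. The inequality of arithmetic and geometric means gives

$$\frac{q(r_\lambda)}{q(r)}\le\Big(\frac1m\sum_i\lambda_iq_i(r_\lambda)\Big)^m\le\Big(\frac1m\sum_i\lambda_iq_i(r)\Big)^m=1.\qquad∎$$

### 4.3 The second case is not rewritable

By Lemma 4.3, a query in case 2 has a split symbol that labels only roots. The next proof uses a one-sided game, similar to those used for positive first-order logic [15].

**Proposition 4.5.** Let $q$ be a forest with a split symbol $C$ that labels only roots. Then $q$ is neither $\mathcal L_{\mathbb V}$-rewritable nor $\mathcal L_{\mathbb N}$-rewritable.

*Proof.* By Theorem 3.1, it suffices to consider $\mathbb V$. Suppose that $\varphi$ is a rewriting. Regard equalities and subformulas beginning with $\overline{\mathrm{Supp}}$ as atoms. Over $\mathbb V$, both quantifiers can be moved out of $\wedge$ and $\vee$. So we may write $\varphi=Q_1x_1\cdots Q_kx_k\,\psi$, where $k\ge1$ and $\psi$ is a disjunction of conjunctions of at most $p$ atoms each.

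Among the components with root symbol $C$, let $s$ be $\preceq$-minimal and let $t\ne s$. Let $\mu\ge1$ count the components equal to $s$. Let $\nu\ge1$ count the components $t'\neq s$ with $t'\preceq t$. Let $\kappa$ count the remaining components with root symbol $C$. Put $n=2^{k+1}+1$, and fix an integer $H>(p+|q|)(\mu+\nu)(n+1)+\mu\nu$.

*Two databases with the same support.* A *cell* consists of a copy of $s$ and a copy of $t$ with a common root, so that their top facts form a block. The support consists of $kn$ cells, a lone copy of $s$, a lone copy of $t$, and a copy of $q$. In the cells and the lone copies, call the top facts *$s$-facts* and *$t$-facts*, respectively.

We specify annotations by their binary logarithms, called *exponents*. An $s$-fact has exponent $-H$ plus an *offset*. A $t$-fact has exponent $-H^2$ plus an offset. The $C$-facts in the copy of $q$ have exponent $-H^3$. All other facts have exponent $0$.

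- In $D_1$, there are $k$ cells at each of the *positions* $1,\dots,n$. The lone $s$ has position $0$, and the lone $t$ has position $n+1$. At position $i$, an $s$-fact has offset $\nu i$ and a $t$-fact has offset $-\mu i$.
- In $D_2$, each cell is *left* or *right*, with at least $k$ cells of each kind. The lone $s$ is left, and the lone $t$ is right. Left $s$-facts and right $t$-facts have offset $0$. The other offsets are $1$.

Every $s$-fact has a larger annotation than every $t$-fact, and the remaining $C$-facts have smaller ones still. Put $Z=\mu H+\nu H^2+\kappa H^3$. By (2), the value of a repair has exponent

$$-Z+\mu\cdot(\text{largest offset of a kept }s\text{-fact})+\nu\cdot(\text{largest offset of a kept }t\text{-fact}).$$

In $D_1$, if $i$ is the last position with a kept $s$-fact, then a $t$-fact is kept at position $i+1$. So $\varphi(D_1)\ge2^{-Z-\mu\nu}$. In $D_2$, some repair keeps only offsets $0$, so $\varphi(D_2)=2^{-Z}$. We derive from the first statement that $\varphi(D_2)>2^{-Z}$, a contradiction.

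*The game.* At $\exists$, Spoiler picks an element of $D_1$. At $\nabla$, he picks an element of $D_2$. Duplicator answers in the other database. It suffices for her to ensure that, under the final assignments, $\psi(D_1)\ge2^{-Z-\mu\nu}$ implies $\psi(D_2)>2^{-Z}$.

She maintains a partial matching of cells. She answers by the corresponding element inside a matched cell, and by the same element outside the cells. She also maintains numbers $l<h$, initially $1$ and $n$. Cells matched to left cells have position at most $l$, and cells matched to right cells have position at least $h$.

- She matches a new cell of $D_2$ to an unused cell at position $1$ if it is left, and at position $n$ if it is right.
- She matches a new cell of $D_1$ at position $i$ to an unused left cell if $i\le(l+h)/2$, and replaces $l$ by $\max(l,i)$. Otherwise she uses an unused right cell and replaces $h$ by $\min(h,i)$.

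After $k$ rounds, $h-l\ge2$. The matching extends to an automorphism of the support. So the same conjunctions of $\psi$ are non-zero on both sides, and they use corresponding facts.

Take a conjunction with exponent at least $-Z-\mu\nu$ in $D_1$. This exponent is $-Z'$ plus a sum of offsets. Here $Z'=\mu'H+\nu'H^2+\kappa'H^3$, where $\mu',\nu',\kappa'\le p$ count its $C$-facts of the three kinds. The offsets sum to less than $H-\mu\nu$, so $Z'\le Z$.

In $D_2$, its exponent therefore exceeds $-Z$, unless $Z'=Z$ and all its offsets there are $0$. In that event, $\mu'=\mu$ and $\nu'=\nu$ by uniqueness of digits in base $H$. Moreover, all its $s$-facts are left and all its $t$-facts are right. Its offsets in $D_1$ then sum to at most $\mu\nu(l-h)\le-2\mu\nu$, contrary to its choice. ∎

### 4.4 The hard cases

We first replace the product of the components $q_1,\dots,q_m$ by a weighted sum. Fix a consistent $\mathbb N$-database $Q$ with $b_i=q_i(Q)>0$ for all $i$, and put

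$$\ell(r)=\sum_{i=1}^m q_i(r)/b_i .$$

**Lemma 4.6.** Let $D$ have positive rational annotations with common denominator $\gamma$. Let $F\ge1$ bound every $q_i(D)$, put $b=\prod_ib_i$, and let $L>2^mbF^m\gamma^{|q|}$ be an integer. Form $D'$ by adding $L$ disjoint copies of $Q$ to $D$ and multiplying all annotations by $\gamma$. Then the minimum of $\ell$ over the repairs of $D$ is computable in polynomial time from $L$, $\gamma$, and $\mathrm{mCA}_{\mathbb N}(q,D')$.

*Proof.* A connected query is additive over disjoint unions. So the repair $r'$ of $D'$ that corresponds to a repair $r$ of $D$ satisfies

$$\gamma^{-|q|}q(r')=\prod_i\big(Lb_i+q_i(r)\big)=bL^m+b\,\ell(r)L^{m-1}+\eta,$$

where $0\le\eta\le2^mbF^mL^{m-2}<\gamma^{-|q|}L^{m-1}$. As $b\,\ell(r)$ is an integer multiple of $\gamma^{-|q|}$, it is recovered by rounding down. Rounding down commutes with taking the minimum. ∎

Both reductions below start from a $d$-regular graph $G=(V,E)$, where $d\in\{2,3\}$ is fixed. Constants may depend on $q$ and $d$. The first reduction deals with components that are not trees.

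**Lemma 4.7.** Suppose that a component has a source $s$ and is not a rooted tree. Then some variable $y\neq s$ has a child that is joined to $s$ by a path avoiding $y$.

*Proof.* Suppose not. Then, in every atom of the component, each child is exactly one step farther from $s$ than the key. Every variable $z\neq s$ has a neighbour closer to $s$, so $z$ has a parent.

If $z$ had two parents $y$ and $y'$, they would be equally far from $s$, and so $y\ne s$. A shortest path from $s$ to $y'$, followed by $z$, would avoid $y$. Hence parents are unique, and the component is a rooted tree. ∎

Self-joins allow a query to fold into a gadget in many unintended ways. We make the gadget symmetric, so that these embeddings either cancel or reinforce the intended effect.

**Lemma 4.8.** Let $q$ be a graph query with a component that has a source and is not a rooted tree, and let $Q$ be a copy of $q$. From $G$ one can construct a database $D(G)$ such that the minimum of $\ell$ over its repairs determines the size of a maximum cut of $G$.

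*Proof.* Let $q_1$ be that component, and take $s$ and $y$ from Lemma 4.7. Let $Y$ consist of the variables other than $y$ that are reachable from $y$ by passing from parents to children. For a vertex $v$, an edge $e\ni v$, and a *side* $j\in\{0,1\}$, define

$$h_{v,e,j}(x)=\begin{cases}(y,v)&\text{if }x=y,\\ (x,v,j)&\text{if }x\in Y,\\ (s,e,j)&\text{if }x=s,\\ (x,v,e,j)&\text{otherwise.}\end{cases}$$

Let $D(G)$ be the union of the images $h_{v,e,j}(q_1)$. Call the images of the atoms with keys $s$ and $y$ *source facts* and *$y$-facts*, respectively. Annotate the source facts with a small $\varepsilon>0$ and all other facts with $1$.

The block of $(y,v)$ has one fact for each side. The block of $(s,e,j)$ has one fact for each endpoint of $e$. All other blocks are singletons. So a repair $r$ consists of sides $\sigma(v)$ and endpoints $\pi(e,j)\in e$.

Write $\ell(r)=\sum_k\varepsilon^k\ell_k(r)$, where $\ell_k$ accounts for the embeddings that send exactly $k$ atoms to source facts. Since $s$ is a source, the elements $(s,e,j)$ occur only in source facts. Without these facts, $r$ is a disjoint union of isomorphic pieces, one for each vertex. Hence $\ell_0$ is a constant multiple of $|V|$.

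An embedding accounted for by $\ell_1$ lies in one source fact, with key $(s,e,j)$ say, together with the piece of $v=\pi(e,j)$. Up to isomorphism, this structure depends only on whether $\sigma(v)=j$. Let its contribution to $\ell_1$ be $g_=$ if so, and $g_{\ne}$ otherwise.

*Claim: $g_=>g_{\neq}$.* Take $j=0$, and let $P^0$ and $P^1$ be the structures for $\sigma(v)=0$ and $\sigma(v)=1$. Erasing the side coordinate maps both onto the same structure $P$.

Every fact contains an element with a side, and all such elements of one fact have the same side. In $P^{\sigma(v)}$, the source fact exists only on side $0$, and the $y$-fact exists only on side $\sigma(v)$. Every other fact of $P$ exists on both sides.

Fix an embedding $h$ of some $q_i$ into $P$ that sends exactly one atom to the source fact. Delete the variables that $h$ sends to $(y,v)$, and divide the rest into connected classes under adjacency. A lift of $h$ to $P^{\sigma(v)}$ is an assignment of a side to each class, subject to two conditions:

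- a class meeting the atom sent to the source fact gets side $0$;
- a class meeting an atom sent to the $y$-fact gets side $\sigma(v)$.

If no class is subject to both conditions, then $h$ has equally many lifts to $P^0$ and $P^1$. Otherwise it has at least one lift to $P^0$ and none to $P^1$. By Lemma 4.7, the embedding of $q_1$ induced by $h_{v,e,0}$ is of the second kind. This proves the claim.

For fixed $\sigma$, a cut edge can avoid $\sigma(\pi(e,j))=j$ for both values of $j$. An uncut edge has $\sigma(\pi(e,j))=j$ for exactly one value. Therefore

$$\min_r\ell_1(r)=2|E|\,g_{\neq}+(g_=-g_{\neq})\big(|E|-\operatorname{maxcut}(G)\big).$$

Let $N$ be a polynomial in $|V|$ that bounds $\sum_k\ell_k$. Take $1/\varepsilon$ to be the least integer above $N/(g_=-g_{\neq})$. The terms with $k\ge2$ then total less than $\varepsilon(g_=-g_{\neq})$, so $\min\ell$ determines the size of a maximum cut. ∎

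For forests, a rank argument finds the disagreement seen in Section 4.1.

**Lemma 4.9.** Let $q$ be a forest in which $R$ determines neither its subtree nor its context. For a suitable $Q$, one can construct from $G$ a database $D(G)$ such that the minimum of $\ell$ over its repairs determines the size of a minimum vertex cover of $G$.

*Proof.* For a term $t$, let $\lambda_t$ be the sum of $1/b_i$ over the components $q_i$ equal to $t$. Let $\mathcal C$ and $\mathcal S$ be the sets of contexts and of subtrees of $R$-nodes.

*Choice of $Q$.* We arrange that the matrix $\Lambda=(\lambda_{c[s]})_{c\in\mathcal C,\,s\in\mathcal S}$ has rank at least $2$.

Since $|\mathcal C|,|\mathcal S|\ge2$, some two $R$-nodes differ in both context and subtree. Let these be $c,s$ and $c',s'$. Two distinct contexts cannot give equal terms on both $s$ and $s'$. This is clear if their holes coincide. If one hole lies strictly above the other, equality would make $s$ a proper subterm of itself. If the holes are incomparable, one fixed subterm of $c'$ would equal both $s$ and $s'$.

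As $c[s]\ne c[s']$, the multisets $\{c[s],c'[s']\}$ and $\{c[s'],c'[s]\}$ therefore differ. Hence the minor

$$\lambda_{c[s]}\lambda_{c'[s']}-\lambda_{c[s']}\lambda_{c'[s]}$$

is a non-zero polynomial in the coefficients $\lambda_t$ of the distinct components.

Let $Q$ consist of $n_t\ge1$ copies of each distinct component $t$. A rooted tree embeds into a copy of a different one only if it has fewer atoms, and it embeds into itself exactly once. So the values $b_i$ of the distinct components are an invertible linear image of the numbers $n_t$. The minor is thus a non-zero rational function of the $n_t$. Fix positive integers at which it does not vanish.

*Two contexts that disagree.* Put

$$M(c,s)=\sum_{c'\in\mathcal C,\ c'\preceq c}\ \ \sum_{s'\in\mathcal S,\ s'\preceq s}\lambda_{c'[s']}.$$

The matrix $M$ arises from $\Lambda$ by multiplication with unitriangular matrices on both sides, so it also has rank at least $2$. Choose $c_1,c_2\in\mathcal C$ and $s_1,s_2\in\mathcal S$ with $c_1\neq\square$ and

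$$M(c_1,s_1)M(c_2,s_2)<M(c_1,s_2)M(c_2,s_1).$$

There are then positive integers $w_1,w_2$ for which both of the following numbers are positive:

$$\delta_1=w_2M(c_1,s_2)-w_1M(c_1,s_1),\qquad \delta_2=w_1M(c_2,s_1)-w_2M(c_2,s_2).$$

*The database.* A copy of a context $c\ne\square$ *of weight $W$* is a copy in which the annotation of the fact containing the hole is multiplied by $\varepsilon$, and that of the top fact by $W/\varepsilon$. These two facts may coincide. The database $D(G)$ contains:

- for each vertex $v$, copies of $s_1$ and $s_2$ with root $v$, whose top facts are annotated with $w_1$ and $w_2$;
- for each edge $e$ and each endpoint $v$, a copy of $c_1$ of weight $W_1$, with root $e$ and hole $v$;
- if $c_2\neq\square$, for each vertex $v$, a copy of $c_2$ of weight $W_2$, with hole $v$.

A repair chooses a term $s_{\sigma(v)}$ for each vertex and an endpoint for each edge. We sort the embeddings by the image of their root.

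Suppose that an edge $e$ chooses $v$. The facts reachable from $e$ form a copy of $c_1[s_{\sigma(v)}]$. The embeddings rooted at $e$ that use the fact of $v$ contribute $W_1w_{\sigma(v)}M(c_1,s_{\sigma(v)})$. The others rooted at $e$ contribute a constant.

Of the embeddings not rooted at an edge, only those using the fact of some vertex $v$ depend on the repair. They contribute an amount $U(\sigma(v))$. The function $U$ does not depend on $W_1$ and, by regularity, does not depend on $v$. Embeddings rooted strictly between $v$ and the root of a context contribute $O(\varepsilon)$ to it.

Put $\delta=U(1)-U(2)$. If $c_2=\square$, then $\delta=\delta_2+O(\varepsilon)$. Otherwise $\delta=W_2\delta_2+O(1)$. Fix rational constants $\varepsilon$ and $W_2$ so that $\delta>0$, and then $W_1$ so that $W_1\delta_1\ge\delta$.

With $S=\sigma^{-1}(1)$, we obtain

$$\ell(r)=\text{const}\cdot|V|+\delta\,|S|+W_1\delta_1\cdot\#\{\text{edges choosing an endpoint outside }S\}.$$

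Adding such an endpoint to $S$ never increases this value. So its minimum is $\text{const}\cdot|V|$ plus $\delta$ times the size of a minimum vertex cover. ∎

### 4.5 Proof of the main theorem

*Proof of Theorem 4.1.* Case 1 is Proposition 4.2. Case 2 follows from Propositions 4.4 and 4.5.

In case 3, Lemma 4.8 or Lemma 4.9 applies. Combine it with Lemma 4.6 to obtain an $\mathbb N$-database $D'(G)$. The parameters $\gamma$ and $L$ can be chosen to depend only on $|V|$ and to be polynomially bounded, and the annotations are polynomially bounded too. Maximum cut and minimum vertex cover are NP-hard on $3$-regular graphs [2]. This gives NP-hardness with unary annotations.

For non-rewritability, take $d=2$. Let $G_1$ be a cycle of length $4n+2$, and let $G_2$ consist of two cycles of length $2n+1$. Their maximum cuts differ in size, and so do their minimum vertex covers. Hence $D'(G_1)$ and $D'(G_2)$ have different consistent answers.

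Regard each pair of a symbol and an annotation as a relation. Write $(A,\vec a)\leftrightarrows_\rho(B,\vec b)$ if there is a bijection $f$ such that $\vec ac$ and $\vec bf(c)$ have isomorphic radius-$\rho$ neighbourhoods for every $c$. We use the following standard lemma [12, Chapter 4]: if $(A,\vec a)\leftrightarrows_{3\rho+1}(B,\vec b)$, then some bijection $f$ satisfies $(A,\vec ac)\leftrightarrows_\rho(B,\vec bf(c))$ for every $c$.

Bijections preserve sums and minima. By induction, the value of each $\mathcal L_{\mathbb N}$-formula is therefore invariant under $\leftrightarrows_\rho$ for some $\rho$.

Both databases repeat the same gadget along cycles of the same total length, and both contain the same number of copies of $Q$. So $D'(G_1)\leftrightarrows_\rho D'(G_2)$ once $n$ is large. No sentence is a rewriting. ∎

For rewritability, the assumption about sources can be dropped.

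**Corollary 4.10.** For every graph query $q$, the following are equivalent:

1. $q$ is $\mathcal L_{\mathbb N}$-rewritable.
2. $q$ is $\mathcal L_{\mathbb K}$-rewritable for every $\mathbb K$.
3. $q$ is a forest in which every symbol determines its subtree.

*Proof.* By Theorem 4.1 and (L1), it remains to show that $\mathrm{Cons}(q)$ is not first-order rewritable if some component has no source. Such a component has a directed cycle, and hence so does the core $q'$ of $q$. Let $p$ result from $q'$ by giving each atom its own symbol.

We use the usual tagging reduction (cf. [14]). In a database for $p$, replace each value $a$ in the position of a variable $x$ by $(x,a)$, and restore the original symbols. Blocks are preserved because key variables are distinct. An embedding of $q'$ induces, through the tags, an endomorphism of $q'$, which is an automorphism. Composing with its inverse gives an embedding of $p$. So $\mathrm{Cons}(p)$ has a first-order reduction to $\mathrm{Cons}(q)$.

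In $p$, the key variable of an atom determines no further variable through the other atoms. So each atom on the directed cycle attacks the next one. By [11], $\mathrm{Cons}(p)$ is hard for logarithmic space, and therefore $\mathrm{Cons}(q)$ is not first-order definable. ∎

## 5 From bags to the tropical semiring

**Corollary 5.1.** $\mathrm{Rew}(\mathbb N)\neq\mathrm{Rew}(\mathbb V)$ and $\mathrm{Rew}(\mathbb V)\neq\mathrm{Rew}(\mathbb F)$. Hence (1) holds.

*Proof.* Over $\mathbb V$, the query $R(x;z)\wedge R(y;z)$ returns the square of the largest annotation of an $R$-fact. It is rewritten by $\psi\wedge\psi$, where $\psi=\exists x\,\nabla_{R(x,z)}z.\,R(x,z)$. Over $\mathbb N$, it falls under case 3 of Theorem 4.1.

Over $\mathbb F$, the query $R(x;y)\wedge R(u;v)\wedge A(v)$ has the same value as its last two atoms, so Proposition 4.2 gives a rewriting. Over $\mathbb V$, it has none by Proposition 4.5. ∎

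The boundary of tractability moves as well. Over the tropical semiring, the root of a tree is exempt from the condition on subtrees.

**Theorem 5.2.** Let $q$ be a rooted tree, and let $\mathbb K$ be $\mathbb V$ or $\mathbb T$. If any two non-root nodes with the same symbol have the same subtree, then $\mathrm{mCA}_{\mathbb K}(q)$ is computable in polynomial time. Otherwise it is NP-hard.

*Proof.* We use the notation of $\mathbb V$. Suppose that the condition holds. The construction in Proposition 4.2 gives a repair $r^*$ that minimizes $t(\cdot,b)$ for every proper subtree $t$ and every $b$. Record $q(r^*)$, and stop if it is $0$.

Otherwise, let $f$ be the top fact of an embedding of largest value in $r^*$. Every repair containing $f$ has value at least $q(r^*)$. Stop if $f$ is alone in its block. If it is not, delete $f$ and repeat. The least recorded value is the consistent answer.

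Now suppose that $q=c_1[s_1]=c_2[s_2]$, where $c_1,c_2\ne\square$ and $s_1\neq s_2$ have the same root symbol. We may assume $s_2\not\preceq s_1$. We reduce from satisfiability.

For each propositional variable $v$, take copies of $s_1$ ("true") and $s_2$ ("false") with root $v$. Annotate their top facts with $1$ and $1/2$, respectively. For each clause, take a new element and make it the root of one context per literal:

- for the literal $v$, a copy of $c_2$ with hole $v$ and top annotation $4$;
- for the literal $\neg v$, a copy of $c_1$ with hole $v$ and top annotation $2$.

A repair chooses an assignment and one literal per clause. The value of $q$ at a clause element is $2$ if its chosen literal is false, and at most $1$ otherwise. At every other element it is at most $1$. So some repair has value at most $1$ exactly when the formula is satisfiable. Dividing all annotations by $4$ gives a $\mathbb V$-database, whose image in $\mathbb T$ has integer annotations. ∎

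## 6 Directions for future research

First, we do not know whether the last inclusion in (1) is strict. Theorem 3.2 shows that the fuzzy and Boolean semirings have the same tractable queries. Its algorithm, however, branches on comparisons of annotations, for which $\mathcal L_{\mathbb F}$ has no operator. Equality would amount to a preservation theorem for first-order rewritings on finite databases.

Second, Theorem 4.1 leaves open the complexity of graph queries that have a component without a source. Corollary 4.10 shows that none of them is rewritable over $\mathbb N$. By Lemma 4.8, the remaining question concerns queries in which every component is either a rooted tree or has no source.

Third, for graph queries, rewritability over the bag semiring implies rewritability over every naturally ordered positive semiring. For arbitrary conjunctive queries, Theorem 3.1 gives this only for the semirings in (1). Does it hold in general?
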